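\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,natbib}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Kk}{\mathbb K}
\newcommand{\one}{\mathbf 1}
\newcommand{\qed}{\hfill$\Box$}
\renewcommand{\hat}{\widehat}
\renewcommand{\bar}{\overline}

\title{Reverse Sampling with a Singular Jacobian:\\ Exact Weights and Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reverse sampler of Forneron and Ng approximates a posterior distribution by fixing the shocks
of a simulator and solving for the parameter. Its convergence was shown, without a rate, for
exactly identified models that are one-to-one and whose Jacobian determinant is bounded away from
zero. We construct a reverse sampler that is valid for any number of auxiliary statistics, any
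number of solutions, a Jacobian of any rank, and a solver that may miss solutions. When the number
of solutions is bounded, we determine the smallest worst-case error attainable from $B$ draws of
the shocks. It is given, up to constants, by one formula in the smoothness of the likelihood and
the distribution of the singular values of the Jacobian. The formula holds for every $B$ and every
such distribution. With a reliable solver the new sampler attains it, using a bounded expected
number of solves per draw. Regular models with $K$ parameters, $L\ge K$ statistics and smoothness
$s$ have optimal rate $B^{-s/(2s+L-K)}$. When the Jacobian can vanish, the sampler can improve on
both the original reverse sampler and Approximate Bayesian Computation by a power of $B$.
\end{abstract}

\section{Introduction}

A model that has no usable likelihood can often still be written as a program. A parameter
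$\theta\in\R^K$ and random shocks $\varepsilon$ go in, and $L$ auxiliary statistics
$\psi(\theta,\varepsilon)$ come out. Bayesian inference is then based on the distribution of
$\theta$ given that the statistics take their observed value $\hat\psi$. Approximate Bayesian
Computation (ABC) estimates this distribution from those prior draws whose output falls within a
tolerance $\delta$ of $\hat\psi$. With $B$ simulations and the best tolerance, its error is of
order $B^{-2/(4+L)}$; see \citet{bvw} and \citet{blum}. If the likelihood has $s$ derivatives, a
higher order kernel gives $B^{-s/(2s+L)}$.

ABC ignores the fact that the shocks can be held fixed while $\theta$ moves. The reverse sampler
(RS) of \citet{fn}, proposed independently by \citet{mw}, exploits it. The RS draws
$\varepsilon$, solves $\psi(\theta,\varepsilon)=\hat\psi$, and weights the solution by the prior
divided by the absolute Jacobian determinant. Proposition 1 of \citet{fn} states that weighted
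averages converge almost surely to posterior expectations. It assumes that $K=L$, that
$\theta\mapsto\psi(\theta,\varepsilon)$ is one-to-one, and that the determinant is bounded away from
zero around the solution. The authors also sketch an extension to $L>K$, and argue informally that
only $L-K$ dimensions then need to be smoothed.

These restrictions matter. \citet{ig} show that a nearly singular Jacobian can ruin the
approximation, and that regularizing the determinant does not repair it. Their remedy is to sample
from a box or an ellipsoid fitted around each solution. \citet{ba} treat multiple critical points
for a related sampler in inverse problems. \citet{tk} remove the bias of ABC by randomization, but
their design needs an infinite expected number of simulations per draw. \citet{gs} and \citet{lhm}
condition exactly by moving the shocks as well as the parameter, which requires the density of the
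shocks and derivatives with respect to them. We keep to the weaker access used by the RS, in which
shocks can be drawn and re-used but not otherwise manipulated. As far as we know, the best accuracy
possible with this access has not been determined, even for regular over-identified models.

This paper determines it. Section 2 considers zero tolerance and $K=L$, and replaces the
hypotheses of Forneron and Ng by necessary and sufficient conditions. Section 3 gives a sampler
for arbitrary $K$ and $L$ that needs no condition on the Jacobian or on the solver. Section 4
contains the main result. Let $\sigma_1,\dots,\sigma_L$ be the singular values of the Jacobian,
capped at one and padded with zeros, and let $V(\delta)$ be a winsorized mean of
$\prod_i\max(\sigma_i,\delta)^{-1}$. For simulators with a bounded number of solutions, the
minimax error is of order $\delta^s$, where $\delta$ balances
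\[ B\delta^{2s}\asymp V(\delta). \]
The new sampler attains this error. No procedure improves on it, even one that sees the whole
function $\theta\mapsto\psi(\theta,\varepsilon)$ for each of the $B$ shocks. The ABC rate and the
dimension $L-K$ anticipated by Forneron and Ng are two special cases. Section 5 shows that the
distribution of the singular values need not be known.

The sampler is assembled from existing ideas. Stacking the parameter with the model output and
solving a square projection of the stacked system is the device behind the randomize-then-optimize
method of \citet{rto}. Choosing the equations at random, which leads to a sum of minors, appears
in the fiducial work of \citet{hannig}; \citet{bm} sample manifolds by random slicing. Weighting by
the combined density of several proposals is the balance heuristic of \citet{vg}. Correcting for a
local solver by re-running it until it returns the same solution is taken from \citet{zgj}. Our
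contribution is a combination whose variance can be bounded for every Jacobian, together with the
proof that the resulting error cannot be reduced.

\subsection{Preliminaries}

We call $\psi(\cdot,\varepsilon)$ a path and write $\psi_\theta$ for its $L\times K$ Jacobian. The
shocks have law $F$ on a standard Borel space, so they may be discrete or infinite dimensional. The
prior has density $\pi$ on an open set $\Theta\subset\R^K$. We write $\E_\pi$ for integration with
respect to $\pi(\theta)\,d\theta\,F(d\varepsilon)$, and $\E$ for expectation under the sampler being
discussed. A superscript $b=1,\dots,B$ labels independent draws.

\paragraph{Assumption A:}
\begin{itemize}
\item[i] The map $\psi$ is jointly measurable. For each $\theta$, the vector
$\psi(\theta,\varepsilon)$ has a density $\ell(y|\theta)$, jointly measurable in $(y,\theta)$. The
marginal $m(y)=\int\pi(\theta)\ell(y|\theta)\,d\theta$ is finite almost everywhere.
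\item[ii] The largest open set $O_\varepsilon\subset\Theta$ on which the path is continuously
differentiable has full Lebesgue measure in $\Theta$, and
$\{(\theta,\varepsilon):\theta\in O_\varepsilon\}$ is measurable.
\end{itemize}
Kinks and jumps are therefore allowed. For a test function $\varphi$, the target is
\[ \bar\varphi=\frac{m_\varphi}{m_1},\qquad
m_\varphi=\int\varphi(\theta)\pi(\theta)\ell(\hat\psi|\theta)\,d\theta,\qquad m_1=m(\hat\psi). \]

A solution of $K$ equations in $\theta$ is \emph{regular} if it lies in $O_\varepsilon$ and the
Jacobian of the system is nonsingular there. Regular solutions are isolated, so there are at most
countably many. A \emph{solver} is a measurable, possibly randomized, routine that returns a
regular solution or reports failure. Different calls use independent randomness. Newton's method
from a random starting value is the typical case. Like \citet{fn}, we disregard rounding error and
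treat returned solutions as exact.

Changes of variables are made with the area formula \citep[Section 3.3]{eg}. If $U\subset\R^K$ is
open, $\Phi:U\to\R^K$ is continuously differentiable and $h\ge0$ is measurable, then
\begin{equation}\label{eq:area}
\int_U h(\theta)\,|\det\Phi_\theta(\theta)|\,d\theta
=\int_{\R^K}\ \sum_{\theta\in U:\,\Phi(\theta)=u}h(\theta)\,du .
\end{equation}
We also use the moments of a geometric variable $G\in\{1,2,\dots\}$ with success probability $p$:
\begin{equation}\label{eq:geom}
\E G=\frac1p,\qquad \E G^2=\frac{2-p}{p^2},\qquad
\E G^n\le \E[G(G+1)\cdots(G+n-1)]=\frac{n!}{p^n}.
\end{equation}

\section{The RS at Zero Tolerance: Case $K=L$}

One extra step lets the RS work with several solutions and a local solver. For $b=1,\dots,B$:
\begin{itemize}
\item[i] Draw $\varepsilon^b$ and call the solver on $\psi(\theta,\varepsilon^b)=\hat\psi$. If it
fails, put $w^b=0$ and go to the next draw. Otherwise call the solution $\theta^b$.
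\item[ii] Call the solver on the same system until it returns $\theta^b$ again. Let $G^b$ be the
number of these further calls.
\item[iii] Put $w^b=\pi(\theta^b)\,G^b/|\det\psi_\theta(\theta^b,\varepsilon^b)|$.
\end{itemize}
If the path is one-to-one and the solver always finds the solution, then $G^b=1$ and this is the
original RS.

Let $p(\theta,\varepsilon)$ be the probability that the solver returns $\theta$ when its target is
$\psi(\theta,\varepsilon)$. Define $r=p\,|\det\psi_\theta|/\pi$, with $r=0$ when
$\theta\notin O_\varepsilon$. Conditioning on $\hat\psi$ refers to the joint posterior of
$(\theta,\varepsilon)$. Since that is defined only for almost every $\hat\psi$, so is the result.

\begin{proposition}\label{prop:zero}
Let $K=L$ and let Assumption A hold. For almost every $\hat\psi$ with $m(\hat\psi)>0$, the
following holds for every $\varphi$ that is integrable under the posterior.
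\begin{itemize}
\item[(a)] If $\P(r>0|\hat\psi)=0$, all weights are zero almost surely. Otherwise
\[ \hat\varphi:=\frac{\sum_b w^b\varphi(\theta^b)}{\sum_b w^b}
\overset{a.s.}{\longrightarrow}\E[\varphi(\theta)\,|\,\hat\psi,\ r>0]. \]
Thus the sampler is consistent for all such $\varphi$ if and only if, under the posterior, the
event $\{r>0\}$ has positive probability and is independent of $\theta$.
\item[(b)] Suppose $\P(r>0|\hat\psi)=1$. Then $\sqrt B(\hat\varphi-\bar\varphi)$ converges in
distribution if and only if $\E[(\varphi-\bar\varphi)^2/r\,|\,\hat\psi]<\infty$. The limit is then
normal with mean zero and variance $\E[(2-p)(\varphi-\bar\varphi)^2/r\,|\,\hat\psi]/m(\hat\psi)$.
\end{itemize}
\end{proposition}

\paragraph{Proof.}
For measurable $h\ge0$, let $\nu_y(h)=\E[w^bh(\theta^b,\varepsilon^b)]$ when the sampler is run
with target $y$. A regular solution is returned with probability $p$, and if $p>0$ the count $G^b$
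then has mean $1/p$. Hence
\[ \nu_y(h)=\int\sum_{\theta\ \text{regular}:\ \psi(\theta,\varepsilon)=y}
\frac{\pi\,h\,\one_{p>0}}{|\det\psi_\theta|}\ F(d\varepsilon). \]
By (\ref{eq:area}) and Tonelli's theorem, for every measurable $g\ge0$,
\[ \int g(y)\nu_y(h)\,dy=\E_\pi[g(\psi)\,h\,\one_{r>0}]
=\int g(y)\,m(y)\,\E[h\one_{r>0}|y]\,dy. \]
So $\nu_y(h)=m(y)\E[h\one_{r>0}|y]$ for almost every $y$. Apply this to the indicators of a
countable algebra that generates the Borel sets. Outside one null set of $y$, the two sides are
finite measures that agree on this algebra, and so they agree for all $h$. Part (a) follows from
the strong law of large numbers.

For (b), (\ref{eq:geom}) gives
$\E[(w^b)^2|\theta^b,\varepsilon^b]=\E[w^b|\theta^b,\varepsilon^b]\,(2-p)/r$. The variables
$w^b(\varphi(\theta^b)-\bar\varphi)$ are therefore i.i.d.\ with mean zero and second moment
$m(\hat\psi)\E[(2-p)(\varphi-\bar\varphi)^2/r|\hat\psi]$. By the central limit theorem and its
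converse, their sum divided by $\sqrt B$ converges in distribution exactly when this moment is
finite. Finally, $B^{-1}\sum_bw^b\to m(\hat\psi)$ almost surely. \qed

\medskip
Consistency thus needs neither a unique solution nor a lower bound on the determinant. Accuracy is
another matter, as two examples show. In both, $K=L=1$, the prior is uniform on $(-1,1)$, and
almost every path is one-to-one.

\paragraph{Example 1: Random Slope}
Let $\psi=\xi_1+\xi_2\theta$, where $\xi_1$ and $\xi_2$ are independent and normal. Then
$r=2|\xi_2|$. The posterior density of $(\theta,\xi_2)$ is continuous and positive at $\xi_2=0$, so
the condition in (b) fails for every $\varphi$ that is not almost everywhere constant. This is so
however large the mean of $\xi_2$ may be.

\paragraph{Example 2: Inflection Point}
Let $\psi=\theta^3+\xi$ with $\xi$ standard normal. Then $\theta^b=(\hat\psi-\xi^b)^{1/3}$ whenever
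this lies in $(-1,1)$, and $w^b=(\theta^b)^{-2}/6$. Hence $\P(w^b>x)$ is asymptotic to a constant
times $x^{-3/2}$. Take $\varphi$ bounded and continuous with $\varphi(0)\ne\bar\varphi$. The stable
limit theorem \citep[Chapter XVII]{feller} shows that $B^{1/3}(\hat\varphi-\bar\varphi)$ has a
nondegenerate limit. The RS is slower here than ABC, which attains $B^{-2/5}$.

\section{The RS: General $K$ and $L$}

When $L>K$, \citet{fn} minimize $(\psi-\hat\psi)'W(\psi-\hat\psi)$ for a positive definite $W$,
keep the draws with a small minimum, and weight them by
$\pi\det(\psi_\theta'\psi_\theta)^{-1/2}$. These weights are unbounded near a singular Jacobian.
For general $W$ they can also be biased in a regular model.

\paragraph{Example 3: The Weighting Matrix}
Let $\psi=(\cos\theta,\sin\theta)'+\xi$ with $\xi\sim\mathcal N(0,\mathrm I_2)$, $\hat\psi=0$, a
uniform prior on $[-1,1]$, and $W=\mathrm{diag}(W_1,W_2)$. The posterior is uniform and the weights
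are constant. A draw is kept when $-\xi$ lies in a thin tube around the arc, with distance measured
by $W$. The normal density is asymptotically constant on the tube, and the area of a piece of the
tube is asymptotically proportional to its length in the same metric. As the tube shrinks, the
kept draws have limiting density proportional to $(W_1\sin^2\theta+W_2\cos^2\theta)^{1/2}$. This is
not the posterior unless $W_1=W_2$.

\medskip
We avoid both difficulties by treating $\theta$ itself as $K$ further statistics and solving square
subsystems. From now on the following is in force.

\paragraph{Assumption B:} $\Theta\subset(-1,1)^K$, and $\pi$ is a probability density bounded by
$M$.

\medskip
Fix $\delta\in(0,1]$. Let $\Kk$ be a bounded kernel that vanishes outside $(-1,1)^L$ and integrates
to one. Write $\Kk_\delta=\delta^{-L}\Kk((\psi-\hat\psi)/\delta)$, a function of
$(\theta,\varepsilon)$, and let $\one_\delta$ be the indicator of
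$\|\psi-\hat\psi\|_\infty<\delta$. For given $\varepsilon$, define
\[ \Gamma(\theta)=\begin{pmatrix}\theta\\ (\psi(\theta,\varepsilon)-\hat\psi)/\delta\end{pmatrix},
\qquad \Theta_\delta=\{\theta\in O_\varepsilon:\Gamma(\theta)\in(-1,1)^{K+L}\}. \]
Whatever the path, $\Gamma$ is one-to-one and its Jacobian has rank $K$. For a set $I$ of $K$ rows,
let $\Gamma_I$ be the corresponding subvector and put
\[ d_I=\Big|\det\frac{\partial\Gamma_I}{\partial\theta}\Big|,\qquad D=\sum_Id_I,\qquad
\kappa=2^K\binom{K+L}{K}. \]
A solution of $\Gamma_I(\theta)=u$ is \emph{admissible} if it is regular and lies in
$\Theta_\delta$. Any other output of the solver counts as a failure. For $I_0=\{1,\dots,K\}$ the
system reads $\theta=u$, and the solver returns $u$ whenever $u$ is admissible.

For $b=1,\dots,B$:
\begin{itemize}
\item[i] Draw $\varepsilon^b$, a uniformly chosen set $I$ of $K$ rows, and $u$ uniform on
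$(-1,1)^K$, all independent.
\item[ii] Call the solver on $\Gamma_I(\theta)=u$. If it fails, put $w^b=G^b=0$ and go to the next
draw. Otherwise call the solution $\theta^b$.
\item[iii] Draw a set $J$ with probability $d_J(\theta^b)/D(\theta^b)$ and call the solver on
$\Gamma_J(\theta)=\Gamma_J(\theta^b)$. Repeat, with a new $J$ each time, until $\theta^b$ is
returned. Let $G^b$ be the number of trials.
\item[iv] Put $w^b=\kappa\,\pi(\theta^b)\,\Kk_\delta(\theta^b,\varepsilon^b)\,G^b/D(\theta^b)$.
\end{itemize}
The choice $I=I_0$ is an ABC step. A set of $K$ statistics is an RS step with a perturbed target.
The remaining sets draw some parameters at random and solve for the others, which is what a
Jacobian of intermediate rank calls for.

For $\theta\in\Theta_\delta$, let $p_I(\theta)$ be the probability that the solver returns $\theta$
when given the rows $I$ and the target $\Gamma_I(\theta)$. Put $D^*=\sum_Ip_Id_I$ on
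$\Theta_\delta$ and $D^*=1$ elsewhere. The algorithm never computes $D^*$. Since
$p_{I_0}=d_{I_0}=1$, we always have $D^*\ge1$.

\begin{proposition}\label{prop:gen}
Let Assumptions A and B hold. For any $K$, $L$ and any solver:
\begin{itemize}
\item[(a)] For bounded measurable $h$, $\E[w^bh(\theta^b,\varepsilon^b)]=\E_\pi[\Kk_\delta h]$.
\item[(b)] For measurable $h\ge0$ and integers $n\ge1$,
\begin{equation}\label{eq:mom}
\E[|w^b|^nh(\theta^b,\varepsilon^b)]\le n!\,(\kappa M)^{n-1}\,
\E_\pi\big[|\Kk_\delta|^n(D^*)^{1-n}h\big].
\end{equation}
If the solver returns each admissible solution with probability at least $1/N$, then on
$\Theta_\delta$,
\begin{equation}\label{eq:ridge}
D^*\ge N^{-1}\det(\mathrm I_K+\delta^{-2}\psi_\theta'\psi_\theta)^{1/2}.
\end{equation}
\item[(c)] $\E G^b$ equals the expected number of admissible solutions of the system in step ii.
\item[(d)] Suppose that $\ell$ is bounded, that each $\ell(\cdot|\theta)$ is continuous at
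$\hat\psi$, and that $m(\hat\psi)>0$. Let $\delta\to0$ with $B\delta^L/\log B\to\infty$. Then
$\sum_bw^b\varphi(\theta^b)/\sum_bw^b\to\bar\varphi$ almost surely for every bounded measurable
$\varphi$.
\end{itemize}
\end{proposition}

\paragraph{Proof.}
Fix $\varepsilon^b$ and $I$. Since $\Gamma_I$ maps $\Theta_\delta$ into $(-1,1)^K$, formula
(\ref{eq:area}) shows that for $h\ge0$ the mean of $h(\theta^b)$, counted as zero on failure, is
\[ 2^{-K}\int\sum_{\theta\ \text{admissible}:\ \Gamma_I(\theta)=u}p_I(\theta)h(\theta)\,du
=2^{-K}\int_{\Theta_\delta}h\,p_I\,d_I\,d\theta. \]
Averaging over $I$, we find that given $\varepsilon^b$ the draw $\theta^b$ has the sub-probability
density $D^*/\kappa$ on $\Theta_\delta$. Given $(\theta^b,\varepsilon^b)$, each trial in step iii
succeeds with probability $\sum_J(d_J/D)p_J=D^*/D$. By (\ref{eq:geom}), $G^b/D$ has conditional mean
$1/D^*$ and conditional $n$th moment at most $n!/(D^*)^n$. Therefore
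\[ \E[w^bh\,|\,\varepsilon^b]=\int_{\Theta_\delta}\pi\Kk_\delta h\,d\theta,\qquad
\E[|w^b|^nh\,|\,\varepsilon^b]\le n!\,\kappa^{n-1}\int_{\Theta_\delta}
\pi^n|\Kk_\delta|^n(D^*)^{1-n}h\,d\theta. \]
The kernel $\Kk_\delta$ vanishes almost everywhere outside $\Theta_\delta$, and $\pi\le M$. This
proves (a) and (\ref{eq:mom}). For (\ref{eq:ridge}), note that $ND^*\ge D\ge(\sum_Id_I^2)^{1/2}$.
By the Cauchy--Binet formula,
$\sum_Id_I^2=\det(\Gamma_\theta'\Gamma_\theta)=\det(\mathrm I_K+\delta^{-2}\psi_\theta'\psi_\theta)$.

For (c), the same calculation gives
$\E[G^b|\varepsilon^b]=\kappa^{-1}\sum_I\int_{\Theta_\delta}d_I\,d\theta$. By (\ref{eq:area}), this
is the number of admissible solutions averaged over $I$ and $u$.

For (d), let $X^b=w^b\varphi(\theta^b)$. By (a) and dominated convergence,
\begin{equation}\label{eq:mean}
\E X^b=\iint\varphi(\theta)\pi(\theta)\Kk(z)\,\ell(\hat\psi+\delta z|\theta)\,dz\,d\theta
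\longrightarrow m_\varphi .
\end{equation}
Since $\ell$ is bounded, $\E_\pi\one_\delta=O(\delta^L)$. Then (\ref{eq:mom}) and $D^*\ge1$ give
$\E|X^b-\E X^b|^n\le\frac12 n!\,v^{n-1}$ for all $n\ge2$, where $v$ is a constant times
$\delta^{-L}$. Bernstein's inequality yields
\[ \P\Big(\Big|\frac1B\sum_b(X^b-\E X^b)\Big|>\eta\Big)
\le2\exp\Big(-\frac{B\eta^2}{2v(1+\eta)}\Big). \]
This is summable in $B$ for each $\eta>0$. Apply the Borel--Cantelli lemma to $\varphi$ and to the
constant function $1$. \qed

\medskip
By (a), the solver and the curvature of the path cause no bias. The only bias is the smoothing of
the likelihood by $\Kk$. By (b), the second moment is never more than a constant times that of ABC,
which is $\E_\pi\Kk_\delta^2$. With a reliable solver, the integrand is divided by a regularized
volume of the Jacobian. The next section shows that this gain is the largest possible.

\section{Rate of Convergence}

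Let $\sigma=(\sigma_1\ge\dots\ge\sigma_L)$ be the square roots of the eigenvalues of
$\psi_\theta\psi_\theta'$, with values above one replaced by one. Thus $\sigma_i=0$ for $i>K$. Let
$\Lambda$ be \emph{any} probability distribution on the set of such vectors. It describes how close
to singular the Jacobian is allowed to be.

Fix $s>0$, and let $j_s$ be the largest integer strictly below $s$. The $C^s$ norm of a function is
the largest of the sup norms of its derivatives of order $0,\dots,j_s$ and the H\"older constants,
with exponent $s-j_s$, of those of order $j_s$.

\paragraph{Assumption C:}
\begin{itemize}
\item[i] Each $\ell(\cdot|\theta)$ has $C^s$ norm at most $M$, and $m(\hat\psi)\ge1/M$.
\item[ii] For all $\varepsilon$, $\delta$, $I$ and $u$, the system $\Gamma_I(\theta)=u$ has at most
$M$ admissible solutions.
\item[iii] For every $\delta\in(0,1]$ and every measurable $g\ge0$ that is nonincreasing in the
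coordinatewise order, $\E_\pi[g(\sigma)\one_\delta]\le M(2\delta)^L\int g\,d\Lambda$.
\end{itemize}
Part ii replaces injectivity by a bound on the number of solutions. By B\'ezout's theorem it holds,
for instance, when the paths are piecewise polynomial with bounded degree and a bounded number of
pieces. Part iii says that near $\hat\psi$, small singular values are no more likely than under
$\Lambda$, up to a constant. If $\Lambda$ is the point mass at zero, part iii follows from part i
and restricts nothing. Let $\mathcal M(s,M,\Lambda)$ be the class of models satisfying Assumptions
A, B and C.

The rate is defined from $\Lambda$ as follows. Put
\begin{equation}\label{eq:V}
R_\delta(\sigma)=\prod_{i=1}^L\max(\sigma_i,\delta),\qquad
\tau_\delta=\inf\{t:\Lambda(R_\delta\le t)\ge\delta^s\},\qquad
V(\delta)=\int\frac{d\Lambda}{\max(R_\delta,\tau_\delta)} .
\end{equation}
Then $\delta^L\le\tau_\delta\le1$, and
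\begin{equation}\label{eq:quant}
\Lambda(R_\delta<\tau_\delta)\le\delta^s\le\Lambda(R_\delta\le\tau_\delta).
\end{equation}
Let $\delta_B$ be the smallest $\delta\in\{1,\frac12,\frac14,\dots\}$ such that
\begin{equation}\label{eq:balance}
B\delta^{2s}\ge V(\delta).
\end{equation}
Since $V\ge1$ and $V(1)=1$, it exists and satisfies $\delta_B\ge B^{-1/(2s)}$.

Choose $\Kk$ with vanishing moments of orders $1,\dots,j_s$. For $s\le2$ the uniform kernel will
do, and all weights are then nonnegative. For $|\varphi|\le1$, let $\hat\varphi_\delta$ be the
weighted average from Section 3, truncated to $[-1,1]$, and set to zero if $\sum_bw^b\le0$.

We compare this estimator with all \emph{procedures}. A procedure is a measurable, possibly
randomized, function of $B$ independent paths. It may evaluate and differentiate each path as often
as it likes, and it may depend on $\Theta,\pi,\varphi,\hat\psi,s,M$ and $\Lambda$. It has no other
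knowledge of the simulator. This covers ABC, the RS, the method of \citet{ig}, and any regression
or neural estimator trained on runs that use at most $B$ draws of the shocks.

\begin{proposition}\label{prop:main}
Fix $K,L\ge1$ and $s>0$, and let $M$ exceed a constant that depends only on these. There are
constants $c,C>0$, depending only on $K,L,s,M$ and $\Kk$, such that the following holds for every
$\Lambda$ and every $B\ge1$.
\begin{itemize}
\item[(a)] Run the sampler of Section 3 with tolerance $\delta_B$ and a solver that returns each
admissible solution with probability at least $1/M$. For every model in $\mathcal M(s,M,\Lambda)$
and every measurable $\varphi$ with $|\varphi|\le1$,
\[ \E|\hat\varphi_{\delta_B}-\bar\varphi|\le C\delta_B^s . \]
The expected number of solver calls is at most $(1+M)B$.
\item[(b)] There are two models in $\mathcal M(s,M,\Lambda)$ with the same prior, and an indicator
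function $\varphi$, such that every procedure $T$ satisfies
\[ \E|T-\bar\varphi|\ge c\,\delta_B^s \]
in at least one of them.
\end{itemize}
\end{proposition}
By Assumption C(ii), choosing uniformly among the admissible solutions gives a solver of the kind
required in (a). The minimax error over the class is therefore of exact order $\delta_B^s$. In the
proofs, $C$ may change from line to line but never depends on $\Lambda$ or $B$.

\paragraph{Proof of (a).}
For use in Section 5, we allow any tolerance $\delta\in[\delta_B,1]$. Write $R=R_{\delta_B}$ and
$\tau=\tau_{\delta_B}$. By (\ref{eq:ridge}), on $\Theta_\delta$ we have
\begin{equation}\label{eq:DR}
MD^*\ge\prod_{i=1}^L\max(1,\sigma_i/\delta)=\delta^{-L}R_\delta\ge\delta^{-L}R .
\end{equation}
Split $X^b=w^b\varphi(\theta^b)$ into $X_1^b=X^b\one_{R<\tau}$ and $X_2^b=X^b\one_{R\ge\tau}$, where
$R$ is evaluated at $\sigma(\theta^b,\varepsilon^b)$. Both $\one_{R<\tau}$ and $1/\max(R,\tau)$ are
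nonincreasing in $\sigma$. Using (\ref{eq:mom}) with $n=1$, Assumption C(iii) and (\ref{eq:quant}),
\[ \E|X_1^b|\le C\delta^{-L}\E_\pi[\one_\delta\one_{R<\tau}]\le C\Lambda(R<\tau)\le C\delta_B^s . \]
Using (\ref{eq:mom}) with $n=2$, (\ref{eq:DR}), Assumption C(iii) and (\ref{eq:balance}),
\[ \E(X_2^b)^2\le C\delta^{-L}\E_\pi\Big[\frac{\one_\delta}{\max(R,\tau)}\Big]
\le CV(\delta_B)\le CB\delta_B^{2s}. \]
With $\hat m_\varphi=B^{-1}\sum_bX^b$, it follows that
\begin{equation}\label{eq:stoch}
\E|\hat m_\varphi-\E\hat m_\varphi|\le2\,\E|X_1^b|+\big(\E(X_2^b)^2/B\big)^{1/2}\le C\delta_B^s .
\end{equation}
A Taylor expansion of $\ell$ in (\ref{eq:mean}), with the moment conditions on $\Kk$, gives
$|\E\hat m_\varphi-m_\varphi|\le C\delta^s$. Both bounds also apply to the constant function $1$.

We pass to the ratio through the inequality
\[ |\hat\varphi_\delta-\bar\varphi|\le\frac4{m_1}
\big(|\hat m_\varphi-m_\varphi|+|\hat m_1-m_1|\big). \]
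If $|\hat m_1-m_1|\ge m_1/2$, it holds because the left side is at most $2$. Otherwise
$\hat m_1>m_1/2$, and it follows from
$\hat m_\varphi-\bar\varphi\hat m_1=(\hat m_\varphi-m_\varphi)-\bar\varphi(\hat m_1-m_1)$. Since
$m_1\ge1/M$, we obtain
\begin{equation}\label{eq:split}
|\hat\varphi_\delta-\bar\varphi|\le C_1\delta^s+e_\delta,\qquad
e_\delta\ge0,\qquad \E e_\delta\le C\delta_B^s\qquad(\delta_B\le\delta\le1),
\end{equation}
where $C_1\ge1$ depends only on $L,s,M$ and $\Kk$. Taking $\delta=\delta_B$ gives the error bound.
The bound on solver calls follows from Proposition \ref{prop:gen}(c) and Assumption C(ii). \qed

\paragraph{Proof of (b).}
By translation, take $\hat\psi=0$. Put $\delta=\delta_B/2$, so that $B\delta^{2s}<V(\delta)$.

Let $z$ denote $(\frac12,0,\dots,0)'$, in $\R^K$ or $\R^L$ as the context requires. Let
$\Theta_\pm=\pm z+(-\frac18,\frac18)^K$, let the prior be uniform on
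$\Theta=\Theta_+\cup\Theta_-$, and let $\varphi$ be the indicator of $\Theta_+$. The shocks are
$\varepsilon=(\sigma,\xi)$, with $\sigma\sim\Lambda$ and $\xi\in\R^L$. Let $S_\sigma$ be the
$L\times K$ matrix with entries $\sigma_i$ on its main diagonal and zeros elsewhere. In both models,
\[ \psi(\theta,\varepsilon)=\mu_\sigma(\theta)+\xi,\qquad
\mu_\sigma(\theta)=\pm z+S_\sigma(\theta\mp z)\quad\text{for }\theta\in\Theta_\pm . \]
The Jacobian is $S_\sigma$, so its singular values are $\sigma$.

The models differ in the law of $\xi$. Fix a $C^\infty$ density $f_0$ with compact support that
equals a constant $\beta>0$ on $[-1,1]^L$. Fix a $C^\infty$ function $\chi$ supported in
$(-\frac14,\frac14)$, with $\chi=1$ on $[-\frac18,\frac18]$ and $\int\chi=0$. In the first model,
$\xi$ has density $f_0$ and is independent of $\sigma$. In the second, its density given $\sigma$ is
\[ f_1(\xi|\sigma)=f_0(\xi)+a\,\rho(\sigma)\prod_{i=1}^L
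\chi\Big(\frac{\xi_i+z_i}{\max(\sigma_i,\delta)}\Big),\qquad
\rho=\frac{\delta^s}{V(\delta)\max(R_\delta,\tau_\delta)}, \]
where $a\in(0,1]$ is a small constant depending only on $L$. By (\ref{eq:quant}),
$V(\delta)\ge\delta^s/\tau_\delta$. Together with (\ref{eq:V}), this gives
\begin{equation}\label{eq:rho}
\rho\le1,\qquad\int\rho\,d\Lambda=\delta^s,\qquad
\int\rho^2R_\delta\,d\Lambda\le\frac{\delta^{2s}}{V(\delta)}<\frac1B .
\end{equation}
The perturbation integrates to zero in $\xi$ and is supported in $[-1,1]^L$. So $f_1(\cdot|\sigma)$
is a density, bounded by $2\sup f_0$, as soon as $a\sup|\chi|^L\le\beta$.

We next compute the posteriors. The likelihood is the integral over $\sigma\sim\Lambda$ of the
conditional density of $\xi$ at $y-\mu_\sigma(\theta)$. At $y=0$ this point lies in $[-1,1]^L$,
where $f_0=\beta$. If $\theta\in\Theta_+$, every argument of $\chi$ lies in $[-\frac18,\frac18]$. If
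$\theta\in\Theta_-$, the first argument is at least $\frac78$. By (\ref{eq:rho}), the two
likelihoods at zero are
\[ \ell_0(0|\theta)=\beta,\qquad \ell_1(0|\theta)=\beta+a\delta^s\varphi(\theta). \]
The two values of $\bar\varphi$ therefore differ by
\begin{equation}\label{eq:gap}
\Delta=\frac{\beta+a\delta^s}{2\beta+a\delta^s}-\frac12\ge\frac{a\,\delta^s}{2(2\beta+1)} .
\end{equation}

Both models belong to the class when $M$ is large. Assumptions A and B are immediate, and
$m(0)\ge\beta$. Each width $\max(\sigma_i,\delta)$ lies in $[\delta,1]$, so the product of the
$\chi$ factors has $C^s$ norm at most a constant times $\delta^{-s}$. As
$\int\rho\,d\Lambda=\delta^s$, the $C^s$ norms of the likelihoods are bounded by a constant that
depends only on $L$ and $s$. This is C(i). The paths are affine on each cube, so a square system has
at most two regular solutions, which gives C(ii). Given $(\theta,\sigma)$, the event
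$\|\psi\|_\infty<\delta'$ has probability at most $2\sup f_0\,(2\delta')^L$ for every $\delta'$,
which gives C(iii).

Finally, $B$ paths cannot tell the models apart. By (\ref{eq:rho}), the chi-square divergence
between the two laws of $(\sigma,\xi)$ is
\[ \iint\frac{(f_1-f_0)^2}{f_0}\,d\xi\,d\Lambda
=\frac{a^2}{\beta}\Big(\int\chi^2\Big)^L\int\rho^2R_\delta\,d\Lambda\le\frac{\log2}{B} \]
when $a$ is small enough. For $B$ independent copies it is at most $(1+B^{-1}\log2)^B-1\le1$, so the
total variation distance is at most $\frac12$. The path is the same function of $(\sigma,\xi)$ in
both models, so the two laws of $T$ are also within $\frac12$ in total variation. For any value of
$T$, its distances to the two targets sum to at least $\Delta$. Integrating this over the common
part of the two laws shows that the two expected errors sum to at least $\Delta/2$; this is Le
Cam's two-point argument \citep[Chapter 2]{tsybakov}. The claim follows from (\ref{eq:gap}). \qed

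\medskip
The following examples evaluate the rate, and Table \ref{tab:rates} collects the results. When
$L\ge K$ we write $d=L-K$.

\paragraph{Example 4: Constant Rank}
Let $\Lambda$ be a point mass with exactly $k$ positive coordinates. Then
$V(\delta)\asymp\delta^{k-L}$, and the optimal error is of order $B^{-s/(2s+L-k)}$. The case $k=0$
is the ABC rate. The case $k=K$ confirms the dimension $L-K$ suggested by \citet{fn} and shows that
it cannot be lowered. If the $K$ singular values equal one, the models in the lower bound are the
location models $\psi=(\theta',0)'+\xi$, which are one-to-one with constant Jacobian. Because the
constants in Proposition \ref{prop:main} are free of $\Lambda$, the singular values may also shrink
with $B$. For any point mass, (\ref{eq:balance}) reads
$B\delta^{2s}\prod_i\max(\sigma_i,\delta)\ge1$. A direction in the parameter space thus helps only
when its singular value exceeds the tolerance.

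\paragraph{Example 5: One Small Singular Value}
Let $L\ge K$, $\sigma_1=\dots=\sigma_{K-1}=1$, and $\Lambda(\sigma_K\le t)=t^\alpha$ with
$\alpha>0$. Put $\gamma=\min(1,s/\alpha)$. Then $\tau_\delta=\delta^{d+\gamma}$ and
\[ V(\delta)=\delta^{-d}\Big(1+\int_{\delta^\gamma}^1t^{\alpha-2}\,dt\Big). \]
For $\alpha>1$ the rate is the same as if the Jacobian were bounded away from singularity. There is
a logarithmic loss at $\alpha=1$ and a polynomial loss below it. Example 1 belongs to the class with
$\alpha=1$. Example 2 belongs to the class with $\alpha=\frac12$. There, with $s=2$ and nonnegative
weights, the new sampler has error $O(B^{-4/9})$, against $B^{-2/5}$ for ABC and $B^{-1/3}$ for the
original RS.

\paragraph{Example 6: A Jacobian with a Density}
Suppose that $\psi_\theta$ has operator norm at most one, and that the pair $(\psi,\psi_\theta)$ has
a density bounded uniformly in $\theta$. For large $M$, Assumption C(iii) then holds with $\Lambda$
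the law of the singular values of a matrix that is uniform on the unit ball. The $\min(K,L)$
nontrivial singular values have density proportional to
$\prod_i\sigma_i^{|L-K|}\prod_{i<j}(\sigma_i^2-\sigma_j^2)$; see \citet{er}.

If $L\ne K$, the reciprocal of their product is integrable. Hence $V(\delta)\asymp1$ for $L<K$ and
$V(\delta)\asymp\delta^{-d}$ for $L>K$. If $L=K$, the density is at most a constant times
$\prod_{i<K}\sigma_i$, so $V(\delta)\le C\log(2/\delta)$. The density is also bounded below where
$\sigma_K\le\frac14$ and the other singular values are above $\frac12$ and well separated. It follows
that $\Lambda(R_\delta\le t)\ge\Lambda(\sigma_K\le t)\ge c't$ for $\delta\le t\le1$ and some $c'>0$.
For small $\delta$ this gives $\tau_\delta\le\max(\delta,\delta^s/c')$, and so
\[ V(\delta)=1+\int_{\tau_\delta}^1\Lambda(R_\delta\le t)\,t^{-2}\,dt\asymp\log(2/\delta). \]
In this family, singular Jacobians affect the rate only under exact identification. The optimal
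error is then $(\log B/B)^{1/2}$, so no procedure attains $B^{-1/2}$ over the class, whatever the
value of $s$. The same rate is familiar from Wicksell's problem \citep{gj}.

\begin{table}[ht]
\centering
\caption{Optimal Error from $B$ Draws of the Shocks}\label{tab:rates}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
Jacobian & Order of $V(\delta)$ & Order of the error\\ \hline
Rank $k$ & $\delta^{k-L}$ & $B^{-s/(2s+L-k)}$\\
Example 5, $\alpha>1$ & $\delta^{-d}$ & $B^{-s/(2s+d)}$\\
Example 5, $\alpha=1$ & $\delta^{-d}\log(2/\delta)$ & $(B/\log B)^{-s/(2s+d)}$\\
Example 5, $\alpha<1$ & $\delta^{-d-\gamma(1-\alpha)}$ & $B^{-s/(2s+d+\gamma(1-\alpha))}$\\
Example 6, $L<K$ & $1$ & $B^{-1/2}$\\
Example 6, $L=K$ & $\log(2/\delta)$ & $(B/\log B)^{-1/2}$\\
Example 6, $L>K$ & $\delta^{-d}$ & $B^{-s/(2s+d)}$\\ \hline
\end{tabular}
\end{table}

\section{Choice of Tolerance}

The tolerance $\delta_B$ depends on $\Lambda$, which a user will rarely know. It can be selected by
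a comparison rule of the type introduced by \citet{lepski}. Here it is the bias bound that is known
and the sampling error that is not.

Let $n=\lceil\log_2(B)/(2s)\rceil$. Using the same $B$ shocks each time, compute
$T_j=\hat\varphi_{2^{-j}}$ for $j=0,\dots,n$. With $C_1$ as in (\ref{eq:split}), let $\hat\jmath$ be
the largest $j\le n$ such that
\[ |T_i-T_{i-1}|\le4C_12^{-(i-1)s}\qquad\text{for all }1\le i\le j . \]
The rule uses $s$ and $M$ but not $\Lambda$. It needs $O(B\log B)$ solver calls on average.

\begin{proposition}\label{prop:adapt}
With a solver as in Proposition \ref{prop:main}(a), for every $\Lambda$, every model in
$\mathcal M(s,M,\Lambda)$, every measurable $\varphi$ with $|\varphi|\le1$ and every $x>0$,
\[ \P\big(|T_{\hat\jmath}-\bar\varphi|>x\,\delta_B^s\big)\le C/x, \]
where $C$ depends only on $K,L,s,M$ and $\Kk$.
\end{proposition}

\paragraph{Proof.}
Write $\delta_B=2^{-j^*}$, so that $j^*\le n$. For $j\le j^*$, let $E_j$ be the event that
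$e_{2^{-i}}\le C_12^{-is}$ for all $i\le j$. By (\ref{eq:split}) and Markov's inequality,
\[ \P(E_j^c)\le C\delta_B^s\sum_{i\le j}2^{is}\le C\delta_B^s2^{js}. \]
On $E_j$ we have $|T_i-\bar\varphi|\le2C_12^{-is}$ for $i\le j$. Hence $\hat\jmath\ge j$, and
\[ |T_{\hat\jmath}-\bar\varphi|\le2C_12^{-js}+\sum_{i>j}4C_12^{-(i-1)s}=C_22^{-js} \]
with a constant $C_2\ge2$. The claim is trivial for $x<C_2$. It is also trivial for
$x\delta_B^s\ge C_2$, since the error never exceeds $2$. In the remaining case, let $j$ be the
smallest integer with $C_22^{-js}\le x\delta_B^s$. Then $1\le j\le j^*$ and
$\delta_B^s2^{js}\le2^sC_2/x$. The probability in question is at most $\P(E_j^c)\le C/x$. \qed

\section{Conclusion}

Reverse sampling does not need exact identification, a unique solution or a nonsingular Jacobian.
Solving random square subsystems of the parameters and statistics, and re-running the solver to
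correct for missed solutions, gives valid weights without these conditions. When the number of
solutions is bounded, the benefit of holding the shocks fixed is measured by $V(\delta)$, and the
sampler realizes all of it up to a constant. The optimality is in the worst case over a class, so a
particular simulator may permit a faster rate. Methods that manipulate the shocks fall outside the
lower bound. Our constants grow quickly with $K+L$, and finding their correct dependence on the
dimensions remains open.

\end{document}
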